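# GAMES WITHOUT CONVEXITY: OPTIMAL STRATEGIES OF SMALL ORDER FROM THE SHAPE OF THE BEST-REPLY SETS

Claude

*Autonomous unpublished manuscript*

## I. Background.

Consider a two-person, zero-sum game in which one player picks $x$ from an arbitrary set $A$, the other picks $y$ from a compact metric space $B$, and the second pays the first $M(x,y)$. Throughout, $M$ is bounded and is continuous in $y$ for each $x$.

Write $I_z$ for the unit mass at $z$. A mixed strategy has *order* $r$ if it is carried by $r$ points and no fewer. It is *$\varepsilon$-effective* if what it guarantees is within $\varepsilon$ of the value. Expected pay-offs are written $M(F,y)$ and $M(x,G)$.

Bohnenblust, Karlin and Shapley [2] treated the case in which $B$ is a convex set of dimension $n$ and $M$ is convex in $y$. They proved that the $y$-player has a pure optimal strategy and that the $x$-player has $\varepsilon$-effective strategies of order at most $n+1$. The bound falls to $n-p+1$ when the pure optimal strategies of the $y$-player form a set of dimension $p$.

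For a strategy $F$ of finite order, call

$$R(F)=\{y\in B:\ M(F,y)=\min_{y'\in B} M(F,y')\}$$

its *best-reply set*. In a convex game these sets are convex. This paper shows that their topology alone controls the orders of optimal strategies. For games on a cube it determines exactly how much connectivity is needed.

## II. Summary and discussion of results.

Cohomology is Čech cohomology. Let $R$ be a non-void compact metric space.

- $R$ is *acyclic below $q$* if $\tilde H^j(R;\mathbb Z_2)=0$ for all integers $j<q$. Thus "acyclic below 1" means connected.
- $R$ is *of type $m$* if $H^*(R;\mathbb Q)$ vanishes in odd degrees and has total dimension at most $m$.

A disjoint union of at most $m$ contractible compact sets is of type $m$. An even-dimensional sphere is of type 2.

The main result is Theorem 3. Under each hypothesis in the table, the $y$-player has an optimal strategy, and the $x$-player has $\varepsilon$-effective strategies for all $\varepsilon>0$, of at most the orders shown. One may take $\varepsilon=0$ if $A$ is compact metric and $M$ is also continuous in $x$.

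| | Compact space $B$ | Every best-reply set is | Order for $x$ | Order for $y$ |
|---|---|---|---|---|
| (a) | any subset of $\mathbb R^n$ | acyclic below $n/2$ | $n+2$ | $2$ |
| (b) | any subset of $\mathbb R^n$ | acyclic below $n$ | $n+1$ | $1$ |
| (c) | covering dimension $\le n$ | of type $m$ | $m(n+1)$ | $m$ |

Line (b) gives the bound $n+1$ of [2] with no convexity of either $B$ or $M$. Line (a) shows that the upper half of the topological hypothesis can be dropped at the cost of one more strategy for each player. In the plane it asks only that best-reply sets be connected. Line (c) allows several separate best replies, and it also holds for equilibria of games that are not zero-sum.

Section VI shows that all these bounds are attained on the $n$-cube, with $n\ge2$ in line (a). It also shows that the threshold $n/2$ is exact: if the hypothesis of (a) is omitted in any single degree, neither order is bounded. The refinement $n-p+1$ is recovered for convex games, and an example shows that it does not survive the loss of convexity.

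Earlier extensions of [2] use other kinds of structure. Karlin [15] and Glicksberg [10] bounded the orders for games on the unit square in which a higher derivative in $y$ has constant sign. Stein, Ozdaglar and Parrilo [20] bounded them by the rank of the pay-off. Topological minimax theorems, such as those of Debreu [6] and Geraghty and Lin [9], give pure saddle points or the minimax equality but do not bound the order of a mixture. The pure optimal strategy in (b), and in (c) with $m=1$, is a result of Debreu's kind.

The closest results known to me are topological Helly theorems. The number $m(n+1)$ occurs in the work of Amenta [1], Kalai and Meshulam [13], and Colin de Verdière, Ginot and Goaoc [5], for families whose intersections have at most $m$ acyclic components. The threshold $n/2$ and the number $n+2$ occur in that of Matoušek [17] and of Goaoc, Paták, Patáková, Tancer and Wagner [11]. The skeleton examples of §VI are adapted from [11].

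Applied to a game, those theorems need control of the intersections of the sets $\{y:M(x,y)\le t\}$. They then describe the pure quantity $\min_y\sup_xM$, which in (a) and (c) need not be the value. The present hypotheses concern global minimizers only, and leave local minima and higher level sets unrestricted. In the other direction, line (c) yields a Helly theorem which admits even-dimensional cohomology (Corollary 2.1).

## III. Theorems on families of functions.

Let $f=(f_1,\dots,f_k):B\to\mathbb R^k$ be continuous, and let $\Delta$ be the simplex of probability vectors in $\mathbb R^k$. For a non-zero vector $\lambda\ge0$ put

$$g(\lambda)=\min_{y\in B}\lambda\cdot f(y),\qquad R(\lambda)=\{y:\lambda\cdot f(y)=g(\lambda)\}.$$

Put $c=\max_\Delta g$. The set $R(\lambda)$ is unchanged by scaling $\lambda$, and $\lambda\mapsto R(\lambda)$ has closed graph. The *order* of $\lambda$ is its number of positive coordinates.

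For compact $R\subset B$, let $P_m(R)$ be the set of probability measures on $R$ of order at most $m$. It is compact and metrizable in the weak topology. Write $f(G)=\int f\,dG$.

The following published facts will be used.

**(V)** *Vietoris–Begle theorem* [19, Ch. 6, §9]. Let $\pi:X\to X'$ be a continuous surjection of compact metric spaces whose fibres are acyclic below the integer $q$. Then $\pi^*$ on $\mathbb Z_2$-cohomology is bijective in degrees less than $q$ and injective in degree $q$.

**(K)** *Künneth formula and transfer* [3, Ch. II]. For locally compact metric spaces and field coefficients, $H_c^*(X\times X')=H_c^*(X)\otimes H_c^*(X')$, and interchange of factors follows the usual rule of signs. If a finite group $\Sigma$ acts on $X$, then $H_c^*(X/\Sigma;\mathbb Q)$ is the invariant part of $H_c^*(X;\mathbb Q)$.

**(E)** *Eilenberg–Montgomery theorem* [7]. Let $K$ be a compact polyhedron and $N$ a compact metric space. Let $\pi,r:N\to K$ be continuous, with every fibre of $\pi$ non-void and $\mathbb Q$-acyclic. Then $\pi_*$ is an isomorphism in rational Čech homology. If $\sum_j(-1)^j\operatorname{tr}(r_{*j}\pi_{*j}^{-1})\ne0$, then $r$ and $\pi$ agree at some point.

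**(D)** *Dimension of separable metric spaces* [8, Ch. 1]. Dimension is subadditive under products. A countable union of closed sets of dimension at most $d$ has dimension at most $d$. In a space of dimension at most $d$, every finite open cover $\{U_i\}$ can be shrunk to an open cover $\{V_i\}$, $V_i\subset U_i$, with no point in more than $d+1$ members.

The *join* $R_1*\dots*R_m$ consists of the expressions $\omega=(t_1y_1,\dots,t_my_m)$ with $y_i\in R_i$, $t_i\ge0$ and $\sum t_i=1$, where $y_i$ is ignored if $t_i=0$. When the $R_i$ lie in $B$, the point $\omega$ determines continuously a strategy $G_\omega=\sum t_iI_{y_i}$.

Let $\Gamma R$ be the open cone obtained from $R\times[0,\infty)$ by collapsing $R\times\{0\}$. For non-void compact spaces,

$$H_c^0(\Gamma R)=0,\qquad H_c^{j+1}(\Gamma R)=\tilde H^j(R),\qquad \Gamma(R_1*\dots*R_m)\cong\Gamma R_1\times\dots\times\Gamma R_m. \tag{1}$$

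The last homeomorphism respects permutations of the factors.

**LEMMA 1.1.** *If $R$ and $R'$ are acyclic below $n/2$, then $R*R'$ is acyclic below $n+1$.*

Proof: By (1) and (K), $\tilde H^j(R*R')$ is the sum of the groups $\tilde H^a(R)\otimes\tilde H^b(R')$ with $a+b=j-1$. A non-zero term requires $a,b\ge n/2$, and so $j\ge n+1$. ∎

Part (b) of the next lemma is a form of the antipodal theorem for acyclic maps [12]. The map used in part (a) comes from the deleted-join proof of the van Kampen–Flores theorem [18].

**LEMMA 1.2.** *Let $B\subset\mathbb R^n$, $n\ge1$. Let $u\mapsto R_u$ assign non-void subsets of $B$ to the points of a sphere $S^d$, with closed graph and with $R_u\cap R_{-u}=\emptyset$ for all $u$.*

*(a) If every $R_u$ is acyclic below $n/2$, then $d\le n$.*

*(b) If every $R_u$ is acyclic below $n$, then $d\le n-1$.*

Proof: (a) Let $E$ be the set of triples $(u;ty,t'y')$ with $(ty,t'y')\in R_u*R_{-u}$. It is compact, because the graph is closed. It carries the free involution

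$$(u;ty,t'y')\mapsto(-u;t'y',ty).$$

Let $w\in H^1(E/\mathbb Z_2;\mathbb Z_2)$ be the class of this double covering. The map

$$(u;ty,t'y')\mapsto(t-t',\ ty-t'y')\in\mathbb R^{n+1}$$

is odd. It has no zero, since a zero would require $t=t'=\frac12$ and $y=y'$. So $w$ is induced from $\mathbb{RP}^n$, and $w^{n+1}=0$.

The class $w$ is also induced from the generator of $H^1(\mathbb{RP}^d)$ by the projection $E/\mathbb Z_2\to\mathbb{RP}^d$. The fibres of this projection are the joins $R_u*R_{-u}$. By Lemma 1.1 and (V), it is injective on cohomology in degree $n+1$. If $d\ge n+1$ this gives $w^{n+1}\ne0$, a contradiction.

(b) Use the products $R_u\times R_{-u}$, which are acyclic below $n$, in place of the joins. The odd map $(u;y,y')\mapsto y-y'\in\mathbb R^n\setminus\{0\}$ gives $w^n=0$. If $d\ge n$, then (V) gives $w^n\ne0$. ∎

**LEMMA 1.3.** *Let $B\subset\mathbb R^n$, $n\ge1$, and suppose that $R(\mu)$ is acyclic below $n/2$ for all $\mu\in\Delta$. If all coordinates of $\lambda$ are positive, then every point of $\Phi=\operatorname{conv}f(R(\lambda))$ equals $f(G)$ for some $G\in P_2(R(\lambda))$. If all the $R(\mu)$ are acyclic below $n$, then $G$ may be taken pure.*

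Proof: Let $L$ be the linear space parallel to the affine hull of $\Phi$, and let $d=\dim L$. The case $d=0$ is trivial, so let $d\ge1$. By compactness it is enough to treat a point $z$ of the relative interior of $\Phi$.

Let $U$ and $S$ be the closed unit ball and the unit sphere of $L$. Take $\varepsilon>0$ so small that $\lambda+\varepsilon u$ is positive for all $u\in U$, and put $R_u=R(\lambda+\varepsilon u)$. For $y\in R_u$ and $z'\in\Phi$,

$$(\lambda+\varepsilon u)\cdot f(y)\le(\lambda+\varepsilon u)\cdot z',\qquad \lambda\cdot f(y)\ge g(\lambda)=\lambda\cdot z'.$$

Hence $u\cdot f(y)\le u\cdot z'$. Since $z$ is relatively interior, it follows that

$$u\cdot(z-f(y))>0\qquad(u\in S,\ y\in R_u). \tag{2}$$

In particular $R_u\cap R_{-u}=\emptyset$ for $u\in S$. Lemma 1.2(a) now gives $d\le n+1$.

Let $E$ be the compact set of pairs $(u,\omega)$ with $u\in U$ and $\omega\in R_u*R_u$. Let $E_S$ be its part over $S$, and let $\pi:E_S\to S$ be the projection. The fibres are acyclic below $n+1$, and so below $d$. By (V), $\tilde H^{d-1}(E)=0$, while $\pi^*$ is non-zero on $\tilde H^{d-1}(S)$.

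Let $\Pi$ be the orthogonal projection onto $L$, and define

$$\theta(u,\omega)=\Pi\,(z-f(G_\omega)).$$

Suppose $\theta$ had no zero. Then $\theta/|\theta|$ would map $E$ to $S$, and by (2) its restriction to $E_S$ would be homotopic to $\pi$. Thus $\pi^*$ would factor through $\tilde H^{d-1}(E)=0$, which is impossible.

So there are $u\in U$ and $G_\varepsilon\in P_2(R(\lambda+\varepsilon u))$ with $\Pi f(G_\varepsilon)=\Pi z$. Let $\varepsilon\to0$ along a suitable sequence. The limit is some $G\in P_2(R(\lambda))$ with $\Pi f(G)=\Pi z$. Both $f(G)$ and $z$ lie in $\Phi$, on which $\Pi$ is injective. Therefore $f(G)=z$.

Under the stronger hypothesis, Lemma 1.2(b) gives $d\le n$. The sets $R_u$ are then themselves acyclic below $d$, and the same argument applies with $R_u$ in place of $R_u*R_u$. ∎

**THEOREM 1.** *Let $B\subset\mathbb R^n$, $n\ge1$. If every $R(\lambda)$ is acyclic below $n/2$, there are $\lambda\in\Delta$ of order at most $n+2$ and $G\in P_2(B)$ such that*

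$$\max_if_i(G)\le g(\lambda)=c. \tag{3}$$

*If every $R(\lambda)$ is acyclic below $n$, the orders may be taken to be at most $n+1$ and $1$.*

Proof: Choose a maximizer $\lambda^*$ of $g$ on $\Delta$ of least order $\ell$. We may suppose $\ell\ge2$. Let $\Delta'$ be the face of $\Delta$ having $\lambda^*$ in its relative interior. By minimality, $g<c$ on the boundary of $\Delta'$.

The unit vectors $u$ parallel to $\Delta'$ form a sphere $S^{\ell-2}$. Let $\lambda(u)$ be the point where the ray from $\lambda^*$ in direction $u$ meets the boundary of $\Delta'$, and put $R_u=R(\lambda(u))$. This assignment has closed graph. For some $0<t<1$ we have $\lambda^*=t\lambda(u)+(1-t)\lambda(-u)$. A point $y\in R_u\cap R_{-u}$ would therefore give

$$c\le\lambda^*\cdot f(y)=t\,g(\lambda(u))+(1-t)\,g(\lambda(-u))<c.$$

So Lemma 1.2 applies. It gives $\ell\le n+2$, or $\ell\le n+1$ under the stronger hypothesis.

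To find $G$, fix $\delta>0$ and let $z$ minimize

$$\psi(z)=\delta\log\sum_ie^{z_i/\delta}$$

over the compact convex set $\operatorname{conv}f(B)$. The gradient $\mu$ of $\psi$ at $z$ is a probability vector with positive coordinates. The first-order condition says that $\mu\cdot z=g(\mu)$, and hence $z\in\operatorname{conv}f(R(\mu))$. Moreover

$$\max_iz_i\le\psi(z)=\mu\cdot z-\delta\sum_i\mu_i\log\mu_i\le c+\delta\log k.$$

By Lemma 1.3, $z=f(G_\delta)$ with $G_\delta$ of order at most 2, or 1 under the stronger hypothesis. Any limit point of the $G_\delta$ as $\delta\to0$ satisfies (3), with $\lambda=\lambda^*$. ∎

For best-reply sets with several components we use the *symmetric join* $J_m(R)$. This is the quotient of the $m$-fold join of $R$ by the group $\Sigma_m$ of permutations. The strategy $G_\omega$ depends only on the class of $\omega$ in this quotient. The link between symmetric joins and symmetric products is taken from Kallel and Karoui [14], and the calculation below is that of Macdonald [16].

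**LEMMA 2.1.** *If $R$ is of type $m$, then $J_m(R)$ is $\mathbb Q$-acyclic.*

Proof: By (1), $V=H_c^*(\Gamma R;\mathbb Q)$ lies in odd degrees and has dimension at most $m-1$. Also $\Gamma J_m(R)\cong(\Gamma R)^m/\Sigma_m$. By (K), $H_c^*(\Gamma J_m(R);\mathbb Q)$ is the invariant part of $V^{\otimes m}$.

Because all degrees are odd, the rule of signs makes the invariants exactly the alternating $m$-tensors. These vanish, since $\dim V<m$. Now apply (1) to $J_m(R)$. ∎

**LEMMA 2.2.** *If $\dim B\le n$, then $\dim P_m(B)\le m(n+1)-1$.*

Proof: Fix a countable base of $B$. Take $j\le m$, pairwise disjoint closures $C_1,\dots,C_j$ of basic sets, and a rational $\eta>0$. The map $(y,t)\mapsto\sum t_iI_{y_i}$ is continuous and injective on the compact set

$$C_1\times\dots\times C_j\times\{t:\ t_i\ge\eta,\ \textstyle\sum t_i=1\}.$$

Its image is therefore closed and has dimension at most $jn+j-1$. Countably many such images cover $P_m(B)$, so (D) gives the result. ∎

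**THEOREM 2.** *Let $\dim B\le n$ and put $D=m(n+1)$. Suppose that $R(\lambda)$ is of type $m$ whenever $\lambda$ has order at most $D+1$. Then for every continuous $h:B\to\mathbb R^k$ there are $\lambda\in\Delta$ of order at most $D$ and $G\in P_m(R(\lambda))$ with*

$$\lambda\cdot h(G)=\max_ih_i(G). \tag{4}$$

*For $h=f$, this pair satisfies (3). If $B$ is itself of type $m$, the hypothesis is needed only for orders at most $D$.*

Proof: Let $\Delta_j$ be the polyhedron of vectors in $\Delta$ of order at most $j$. Fix $\varepsilon>0$. The open sets

$$U_i=\{G:\ h_i(G)>\max_jh_j(G)-\varepsilon\}$$

cover $P_m(B)$. By Lemma 2.2 and (D), they can be shrunk to an open cover with no point in more than $D$ members. A partition of unity subordinate to the new cover is a continuous map

$$\varphi:P_m(B)\to\Delta_D,\qquad \varphi(G)\cdot h(G)>\max_jh_j(G)-\varepsilon. \tag{5}$$

Put $K=\Delta_{D+1}$ and

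$$N=\{(\lambda,\omega)\in K\times J_m(B):\ \omega\in J_m(R(\lambda))\}.$$

This set is compact, since $\lambda\mapsto R(\lambda)$ has closed graph. Define $\pi(\lambda,\omega)=\lambda$ and $r(\lambda,\omega)=\varphi(G_\omega)$. By Lemma 2.1, the fibres of $\pi$ are $\mathbb Q$-acyclic.

The map $r$ takes its values in $\Delta_D$. The straight-line homotopy from $r$ to a fixed vertex of $\Delta$ therefore stays in $K$. Thus $r_*\pi_*^{-1}$ has trace 1 in degree zero and vanishes in positive degrees.

By (E), there are $\lambda$ and $G\in P_m(R(\lambda))$ with $\lambda=\varphi(G)$. In view of (5), $\lambda$ has order at most $D$ and (4) holds to within $\varepsilon$. The pairs $(\lambda,G)$ with $\lambda\in\Delta_D$ and $G\in P_m(R(\lambda))$ form a compact set. Letting $\varepsilon\to0$ gives (4).

If $B$ is of type $m$, take $K=\Delta_D$ instead. The map $r$ factors through $J_m(B)$, which is $\mathbb Q$-acyclic. So the traces are the same as before, and the argument goes through.

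Finally, let $h=f$. Then $\max_if_i(G)=\lambda\cdot f(G)=g(\lambda)$. For every $\mu\in\Delta$ we have $g(\mu)\le\mu\cdot f(G)\le g(\lambda)$, so $g(\lambda)=c$. ∎

**COROLLARY 2.1.** *Let $C_1,\dots,C_k$ be closed subsets of a compact metric space $B$ of dimension at most $n$. Suppose that every intersection of at most $m(n+1)+1$ of them is non-void and of type $m$. Then all the sets have a common point. If $B$ is of type $m$, for instance a cube, then $m(n+1)$ may replace $m(n+1)+1$.*

Proof: Take $f_i=\operatorname{dist}(\cdot,C_i)$. For $\lambda$ of the orders in question, $g(\lambda)=0$ and $R(\lambda)=\bigcap_{\lambda_i>0}C_i$. Theorem 2 gives $G$ with $f_i(G)=0$ for every $i$. Any atom of $G$ is a common point. ∎

## IV. Application to games.

**THEOREM 3.** *Let $A$ be any non-void set and $B$ a non-void compact metric space. Let $M$ be bounded, and continuous in $y$ for each $x$. Assume one of the following, and define $(r,s)$ accordingly.*

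*(a) $B\subset\mathbb R^n$, $n\ge1$, and $R(F)$ is acyclic below $n/2$ for every $F$ of finite order. Put $(r,s)=(n+2,\,2)$.*

*(b) $B\subset\mathbb R^n$, $n\ge1$, and $R(F)$ is acyclic below $n$ for every $F$ of finite order. Put $(r,s)=(n+1,\,1)$.*

*(c) $\dim B\le n$, and $R(F)$ is of type $m$ for every $F$ of order at most $m(n+1)+1$. Put $(r,s)=(m(n+1),\,m)$.*

*Then the game has the value*

$$v=\min_{G\in P_s(B)}\ \sup_{x\in A}M(x,G).$$

*The $y$-player has an optimal strategy of order at most $s$. For each $\varepsilon>0$, the $x$-player has an $\varepsilon$-effective strategy of order at most $r$.*

Proof: The function $G\mapsto\sup_xM(x,G)$ is lower semicontinuous on the compact space $P_s(B)$. So the minimum is attained, and a minimizer holds the pay-off to $v$.

Given $\varepsilon>0$, the open sets $\{G:M(x,G)>v-\varepsilon\}$, $x\in A$, cover $P_s(B)$. Choose a finite subcover, indexed by $x_1,\dots,x_k$, and put $f_i=M(x_i,\cdot)$. Theorem 1 or Theorem 2 supplies $\lambda$ of order at most $r$ and $G\in P_s(B)$ with

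$$g(\lambda)\ge\max_iM(x_i,G)>v-\varepsilon.$$

Thus $F=\sum\lambda_iI_{x_i}$ guarantees more than $v-\varepsilon$. ∎

**COROLLARY 3.1.** *If in addition $A$ is compact metric and $M$ is continuous in $x$ for each $y$, then the $x$-player has an optimal strategy of order at most $r$.*

Proof: Take $\varepsilon$-effective strategies with $\varepsilon\to0$. Pass to a subsequence along which their $r$ points and $r$ weights converge. The limit $F$ satisfies $M(F,y)\ge v$ for every $y$. ∎

The main theorem of [2] now follows in full. The cross-section used to obtain the term $-p$ is the device of that paper.

**COROLLARY 3.2.** *Let $B$ be convex of dimension $n$, and let $M$ be convex in $y$. Then the set $Y$ of pure optimal strategies of the $y$-player is non-void and convex. If $\dim Y=p$, the $x$-player has $\varepsilon$-effective strategies of order at most $n-p+1$.*

Proof: Best-reply sets are convex, so Theorem 3(c) applies with $m=1$. It shows that $Y$ is the set of minimizers of the convex function $\sup_xM(x,\cdot)$.

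Choose $y_0$ and $\rho>0$ so that $Y$ contains the closed ball of radius $\rho$ about $y_0$ in its affine hull. Let $B'$ be the section of $B$ through $y_0$ orthogonal to $Y$. The game on $B'$ also has value $v$. So for each $\delta>0$ there is $F$ of order at most $n-p+1$ with $M(F,\cdot)\ge v-\delta$ on $B'$.

For $y\in B$ there are $y'$ in the ball and $t\ge\rho/(\rho+\operatorname{diam}B)$ such that $ty+(1-t)y'\in B'$. Since $M(F,y')\le v$, convexity gives

$$M(F,y)\ge v-\delta(1+\operatorname{diam}B/\rho).$$

As $\delta$ is arbitrary, the result follows. ∎

**COROLLARY 3.3.** *Let $A$ and $B$ be compact metric spaces. Suppose that the $y$-player loses $M(x,y)$ and the $x$-player gains $H(x,y)$, both jointly continuous. If $M$ satisfies hypothesis (c), there is a Nash equilibrium $(F,G)$ whose orders are at most $m(n+1)$ and $m$. No further condition on $H$ is needed.*

Proof: Take an increasing sequence of finite subsets of $A$ with dense union. For each of them apply Theorem 2, with $f_i=M(x_i,\cdot)$ and $h_i=H(x_i,\cdot)$. This gives equilibria of the restricted games, of the stated orders. Pass to a convergent subsequence. The orders do not increase in the limit, and by joint continuity the limit is an equilibrium of the whole game. ∎

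## V. The results in one and two dimensions.

In this section $A$ is compact metric and $M$ is continuous in each variable.

Let $B=[0,1]$. A non-void closed subset of $B$ is of type $m$ exactly when it has at most $m$ components. Hence, *if no mixture of at most $2m+1$ strategies has a best-reply set with more than $m$ components, the players have optimal strategies of orders at most $2m$ and $m$.* The same is true when $B$ is a finite tree.

EXAMPLE. Let $B=[0,1]$, and suppose that $\partial^{2m}M/\partial y^{2m}$ is continuous in $y$ and positive. Let $\phi=M(F,\cdot)-\min M(F,\cdot)$, with $F$ of finite order. By Rolle's theorem $\phi$ has at most $2m$ zeros counted with multiplicity, and its interior zeros are at least double.

If there were $m+1$ distinct zeros, they would have to be $0$, $1$ and $m-1$ interior points $y_i$. The remainder formula for Hermite interpolation would then give

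$$\phi(y)=\frac{\phi^{(2m)}(\xi)}{(2m)!}\;y(y-1)\prod_i(y-y_i)^2.$$

This is negative somewhere, which is absurd. So there are at most $m$ best replies, and one recovers the bounds $2m$ and $m$ of [10, 15] for this case. The derivative served only to count best replies.

Now let $B$ be any compact subset of the plane. Theorem 3(a) says that *if all best-reply sets are connected, the players have optimal strategies of orders at most $4$ and $2$.* These sets may have any number of holes. If none of them separates the plane, then by Alexander duality they are acyclic below 2, and the bounds become 3 and 1. In three-space, connectedness alone gives no bound, as the next section shows.

## VI. Sharpness of the bounds.

Let $X$ be a subcomplex of the simplex $\Delta\subset\mathbb R^k$ containing all $k$ vertices. Suppose that $X$ is topologically embedded in $B$. By Tietze's theorem the inclusion $X\to\Delta$ extends to a continuous map $b:B\to\Delta$. Consider the game

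$$A=\{1,\dots,k\},\qquad M(i,y)=b_i(y)+\operatorname{dist}(y,X). \tag{6}$$

Here $g(\lambda)=\min_i\lambda_i$. The set $R(\lambda)$ is the intersection of $X$ with the face spanned by the vertices of least weight. The value is $1/k$. The only optimal $x$-strategy is uniform, of order $k$, and every strategy of smaller order guarantees only 0.

Summing the inequalities $M(i,G)\le1/k$ shows that an optimal $G$ is carried by $X$ and has the centre of $\Delta$ as its barycentre. Its order is therefore at least $k/(\dim X+1)$.

**THEOREM 4.** *Let $B=[0,1]^n$, $n\ge1$. Among games with finite $A$ whose best-reply sets are all acyclic below a given integer $q\ge0$, the largest orders required of optimal strategies are as follows.*

| Range of $q$ | Order for $x$ | Order for $y$ |
|---|---|---|
| $q<n/2$ | unbounded | unbounded |
| $n/2\le q<n$ | $n+2$ | $2$ |
| $q\ge n$ | $n+1$ | $1$ |

*Among games with finite $A$ whose best-reply sets are all of type $m$, the largest orders required are $m(n+1)$ and $m$.*

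Proof: The upper bounds are Theorem 3 and Corollary 3.1. For the lower bounds use (6).

If $q<n/2$, let $X$ be the $q$-skeleton of $\Delta$, with $k$ arbitrary. Since $2q+1\le n$, it embeds in the cube. Each best-reply set is the $q$-skeleton of a simplex, whose reduced cohomology vanishes in every degree other than $q$. The orders are $k$ and at least $k/(q+1)$.

If $n/2\le q<n$, let $k=n+2$ and let $X$ be the $(n-1)$-skeleton. It is a proper closed subset of the $n$-sphere $\partial\Delta$, so it embeds in the cube. The best-reply sets are acyclic below $n-1$. The orders are $n+2$ and at least $(n+2)/n>1$.

For type $m$, let $k=m(n+1)$ and let $X$ consist of $m$ disjoint $n$-dimensional faces. Each best-reply set is a union of at most $m$ disjoint simplices. The orders are $m(n+1)$ and at least $m$. The case $m=1$ also settles the range $q\ge n$. ∎

Three further examples concern the form of the hypotheses and conclusions.

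*Odd cohomology cannot be admitted in (c).* Let $B=\mathbb{RP}^n$, represented by unit vectors $\pm y\in\mathbb R^{n+1}$. The pay-off below comes from the Veronese embedding, familiar from the theory of tight immersions [4]. Put $k=(n+1)(n+2)/2$. In the $(k-1)$-dimensional space of symmetric matrices of trace zero, let $Q_1,\dots,Q_k$ be the vertices of a simplex centred at 0. Set $M(i,y)=y^{\mathsf T}Q_iy$.

Then $g(\lambda)$ is the least eigenvalue of $\sum\lambda_iQ_i$, which is negative unless $\lambda$ is uniform. So the only optimal $x$-strategy has order $k$. Every best-reply set is a real projective space, with total rational Betti number at most 2. Yet $k>2(n+1)$ for $n\ge3$.

*The range of orders tested in (c) cannot in general be shortened.* Take $m=1$, $k=n+2$ and $B=X=\partial\Delta$ in (6). Every mixture of order at most $n+1$ has a simplex as its best-reply set. The optimal $x$-strategy nevertheless has order $n+2$.

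*The term $-p$ depends on convexity.* On $B=[-2,2]$ put

$$M(1,y)=-M(2,y)=\operatorname{sgn}(y)\max(|y|-1,0).$$

Every best-reply set is a point or an interval. The pure optimal $y$-strategies fill $[-1,1]$, so $n=p=1$. The only optimal $x$-strategy has order 2, whereas $n-p+1=1$.

The arguments given here do not decide whether the order is bounded in terms of $n$ and the total Betti number of the best-reply sets when odd cohomology is allowed. The projective example shows that such a bound would have to grow at least quadratically in $n$.
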